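# Adaptive Resampling Times in Continuous-Time Filtering: Fluctuations, and a Transition to Instability in the Kalman–Bucy Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies the times at which a filter with $N$ particles resamples under the effective sample size rule. The signal is a diffusion, the observations are scalar and corrupted by white noise, simulation is exact and resampling is multinomial. Under smoothness and non-degeneracy conditions, $N$ times the error of the $n$-th resampling time converges in law to a multiple of the signed square of a Cauchy variable. Errors pass from one resampling to the next through explicit multipliers. For the scalar Kalman–Bucy model in steady state, these multipliers define a Lyapunov exponent $\lambda$. If $\lambda<0$, the accuracy $N^{-1+\epsilon}$ persists for a power of $N$ resamplings. If $\lambda>0$, the error after $\beta\log N$ resamplings is $N^{2\lambda\beta-1+o(1)}$, for $\beta<1/(2\lambda)$. Both signs occur at every threshold. For an Ornstein–Uhlenbeck signal with rate $\alpha>0$ and volatility $\sigma$, observed in unit noise, the leading term of $\lambda$ at small thresholds changes sign at $\sigma^2=24\alpha^2$.

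**Key-words:** Sequential Monte Carlo methods, effective sample size, resampling times, Kalman–Bucy filter, Lyapunov exponents.

## 1 Introduction

Most particle filters resample when the effective sample size falls below a fixed fraction of the number $N$ of particles [12]. Del Moral, Doucet and Jasra [6] analyze this rule in discrete time. They compare the random resampling times $t_n^N$ with the times $t_n$ that the rule would select with infinitely many particles. If the limiting criterion never equals the threshold, the first $n$ times agree, except on an event whose probability is exponentially small in $N$. The constants depend on $n$.

Each resampling time is the starting point for computing the next, so the rule is a dynamical system driven by the observations. We ask whether this system is stable: *does the rule forget a small timing error, or does it amplify it?* We study the question for observations in continuous time. There the criterion equals the threshold at every resampling, so the margin used in [6] vanishes, even for randomized thresholds.

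The criterion is as rough as Brownian motion in both its initial time and its current time. Roughness in the current time turns a Monte Carlo error $N^{-1/2}$ into a timing error of order $1/N$. Roughness in the initial time turns this back into an error $N^{-1/2}$ in the next criterion. An error is therefore multiplied by a factor of order one at each resampling. We identify this factor. For the scalar Kalman–Bucy model, we show that the product of these factors can decay or grow exponentially, although the filter itself is exponentially stable in both cases.

The closest earlier work, besides [6], is that of Crisan and Obanubi [4]. They prove convergence and a central limit theorem for continuous-time particle filters with random resampling times, including those given by the effective sample size. In discrete time, Douc and Moulines [8] obtain a central limit theorem, and Whiteley, Lee and Heine [14] obtain time-uniform error bounds. The continuous-time limits in [2] exclude adaptive resampling. To our knowledge, no rate or limit law was known for the resampling times in our setting, and their stability had not been studied.

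The use of a Lyapunov exponent to measure the reproducibility of threshold crossings comes from the study of noise-driven neurons; see [10] and [7, Section 5]. We also use Clark's pathwise form of the weights [3] and the local error decompositions of [5, 6].

### 1.1 Structure of the Article

Section 2 presents the models and the results. Section 3 deals with the limiting criterion, and Section 4 with its particle approximation. The fluctuation theorem is proved in Section 5. Section 6 is concerned with the Kalman–Bucy model and the sign of its exponent, and Section 7 with growing time horizons. Two technical proofs are in the appendix.

## 2 The Main Results

### 2.1 Filtering models on path space

The signal $X$, in $\mathbb R^d$, and the real observation process $Y$ satisfy

$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dB_t,\qquad dY_t=h(X_t)\,dt+dB'_t,\qquad X_0\sim\eta_0,\quad Y_0=0,$$

where $X_0$ and the standard Brownian motions $B,B'$ are independent. We assume throughout:

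**(H)** The drift $b$ is Lipschitz, $\Sigma$ is bounded and Lipschitz, $h$ has bounded continuous derivatives of orders one to three, and $\eta_0(e^{c|x|^2})<\infty$ for some $c>0$.

We write $\mathbf P_{r,\mu}$ and $\mathbf E_{r,\mu}$ for the law and expectation of a copy of the signal started from $\mu$ at time $r$, with $Y$ frozen. We set $\mathbf P=\mathbf P_{0,\eta_0}$. The weights are

$$W_{s,t}=\exp\Big(\int_s^th(X_r)\,dY_r-\frac12\int_s^th(X_r)^2dr\Big),\qquad Z_t=\mathbf E(W_{0,t}),\qquad \overline W_{s,t}=\frac{Z_s}{Z_t}W_{s,t}.$$

The first integral is defined for every continuous $Y$ as $h(X_s)(Y_t-Y_s)+\int_s^t(Y_t-Y_r)\,dh(X_r)$.

The filter is $\eta_t(f)=\mathbf E(\overline W_{0,t}f(X_t))$. The innovation $I_t=Y_t-\int_0^t\eta_r(h)\,dr$ is a Brownian motion in the filtration of $Y$; see [11].

### 2.2 Adaptive sequential Monte Carlo

Fix a threshold $a>0$, and set $t_0^N=0$ and $\mu_0=\eta_0$. At step $n\geq1$, put $s=t_{n-1}^N$ and draw $N$ independent paths on $[s,\infty)$ with law $\mathbf P_{s,\mu_{n-1}}$. Let $\pi_n$ be their empirical measure, and set

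$$D_n^N(t)=\log\frac{\pi_n(W_{s,t}^2)}{\pi_n(W_{s,t})^2},\qquad t_n^N=\inf\{t\geq s:D_n^N(t)\geq a\},\qquad \mu_n(f)=\frac{\pi_n(W_{s,t_n^N}f(X_{t_n^N}))}{\pi_n(W_{s,t_n^N})}.$$

Thus multinomial resampling occurs when the effective sample size reaches $e^{-a}N$. If $t_n^N=\infty$, no further resampling takes place. We write $\mathbb P$ for the joint law of $Y$ and the algorithm, and $\mathbb P_Y$ for the conditional law given $Y$.

As in [6], the limiting criterion and the limiting times are

$$D_{s,t}=\log\mathbf E\big(\overline W_{0,s}\overline W_{s,t}^{\,2}\big)\geq0,\qquad t_0=0,\qquad t_n=\inf\{t\geq t_{n-1}:D_{t_{n-1},t}\geq a\}.$$

Let $\mathbf Q_{s,t}$ be the probability measure proportional to $W_{0,s}W_{s,t}^2\,\mathbf P$, and put

$$u_{s,t}=\mathbf Q_{s,t}(h(X_t))-\eta_t(h),\qquad v_{s,t}=\mathbf Q_{s,t}(h(X_s))-\eta_s(h).$$

Write $u_n,v_n$ for their values at $(t_{n-1},t_n)$. On the event $\Omega_n=\{t_n<\infty,\ u_1\cdots u_n\neq0\}$, which depends only on $Y$, define the **multipliers**

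$$J_n=\frac{v_n}{2u_n},\qquad \Pi_n=J_1\cdots J_n.$$

We measure timing errors by $\delta_n=|t_n^N-t_n|$ and $\Delta_n=I_{t_n^N}-I_{t_n}$.

### 2.3 Statement of the results

#### 2.3.1 A fluctuation theorem

Stable convergence means convergence in law jointly with every measurable function of $Y$.

**Theorem 2.1** *Assume (H) and fix $n\geq1$.*

*(i) For almost every $Y\in\Omega_n$, the vector $\sqrt N(\Delta_1,\dots,\Delta_n)$ converges in law under $\mathbb P_Y$ to the solution of*

$$\xi_0=0,\qquad \xi_k=J_k\,\xi_{k-1}-\frac{\zeta_k}{2u_k},$$

*where $(\zeta_k)$ is the centered Gaussian vector defined in (5.1).*

*(ii) Let $s_n^2=\operatorname{Var}(\xi_n\mid Y)$, and let $\mathcal C$ be a standard Cauchy variable independent of $Y$. Under $\mathbb P$, on $\Omega_n$,*

$$N(t_n^N-t_n)\longrightarrow s_n^2\;\mathcal C\,|\mathcal C|\qquad\text{stably.}$$

#### 2.3.2 A Lyapunov exponent

By the *Kalman–Bucy model* we mean the scalar model

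$$dX_t=-\alpha X_t\,dt+\sigma\,dB_t,\qquad h(x)=x,\qquad \eta_0=\mathcal N(0,P),$$

where $\alpha\in\mathbb R$, $\sigma>0$, and $P=\sqrt{\alpha^2+\sigma^2}-\alpha$ is the steady-state variance of the filter. Put $\kappa=\sigma^2/P^2\in(0,\infty)$. For $0<\nu<1$, the separation index is

$$n_N(\nu)=\min\{n:|t_n^N-t_n|>N^{-\nu}\}.$$

**Theorem 2.2** *In the Kalman–Bucy model, $\Omega_n$ has probability one and $s_n>0$ almost surely. The $J_n$ are independent and identically distributed, and $\lambda=\mathbb E\log|J_1|$ is a finite function of $(a,\kappa)$. For almost every $Y$ the following hold.*

*(i) If $\lambda>0$, $0<\beta<1/(2\lambda)$, $0<\nu<1$ and $n=\lceil\beta\log N\rceil$, then in $\mathbb P_Y$-probability*

$$\frac{\log|t_n^N-t_n|}{\log N}\longrightarrow2\lambda\beta-1,\qquad \frac{n_N(\nu)}{\log N}\longrightarrow\frac{1-\nu}{2\lambda}.$$

*(ii) If $\lambda<0$ and $0<\nu<1$, then $\mathbb P_Y(n_N(\nu)>N^c)\to1$ for some deterministic $c>0$.*

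**Theorem 2.3** *In the Kalman–Bucy model:*

*(i) For fixed $\kappa$, as $a\downarrow0$,*

$$\lambda(a,\kappa)=\Big(\frac12-\frac\kappa3\Big)a+o(a).$$

*(ii) For every $a>0$, we have $\liminf_{\kappa\downarrow0}\lambda(a,\kappa)\geq a/2$ and $\limsup_{\kappa\uparrow\infty}\lambda(a,\kappa)<-1/3$.*

The coefficient in (i) is positive exactly when $\alpha\leq0$ or $\sigma^2>24\alpha^2$. In (ii), small $\kappa$ corresponds to $\alpha<0$ with weak signal noise, and large $\kappa$ to $\alpha>0$ with weak signal noise. Part (ii) includes the usual choice $a=\log2$.

We do not prove that the sign changes only once. We also do not treat the case $\lambda=0$, or the behavior after the two schedules have separated.

## 3 The limiting criterion

### 3.1 Some $\mathbb L_p$ estimates

Fix $T$ and a number $y\geq1$ such that $|Y_t-Y_s|\leq y|t-s|^{2/5}$ on $[0,T]$. Constants $C,c$ may change from line to line. They may depend on the model, on $T$ and on moment orders, but never on $Y$, $y$ or $N$. Constants written $C_Y,c_Y$ may depend on $Y$.

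**Lemma 3.1** *Let $p\geq1$ and $0\leq r\leq s\leq t\leq T$. With norms taken under $\mathbf P_{r,x}$ and suprema over $[r,T]$,*

$$\Big\|e^{py\sup|X|}\sup_{s'\leq t'}W_{s',t'}\Big\|_p\leq e^{Cy(y+|x|)},\qquad|\log Z_t|\leq Cy^2,\tag{3.1}$$

$$\|X_t-X_s\|_p\leq C(1+|x|)(t-s)^{1/2},\qquad\|\log W_{s,t}-h(X_s)(Y_t-Y_s)\|_p\leq Cy(1+|x|)^2(t-s)^{4/5}.\tag{3.2}$$

*If $X'$ starts from $x'$ and is driven by the same noise, with weights $W'$, then*

$$\|X_t-X_t'\|_p+\|\log W_{s,t}-\log W'_{s,t}\|_p\leq Cy(1+|x|+|x'|)\,|x-x'|.\tag{3.3}$$

The proof is in the appendix.

### 3.2 A first order expansion

**Proposition 3.2** *The functions $u,v$ are continuous and bounded by $K=e^{Cy^2}$. For $s\leq t$ and $s'\leq t'$ in $[0,T]$,*

$$\big|D_{s',t'}-D_{s,t}-2u_{s,t}(I_{t'}-I_t)+v_{s,t}(I_{s'}-I_s)\big|\leq K\big(|s-s'|+|t-t'|\big)^{4/5}.\tag{3.4}$$

**Proof:** The first assertion follows from (3.1), Jensen's inequality for the denominators, and dominated convergence.

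Put $F=2\log W_{0,t}-\log W_{0,s}$ and $\Lambda(s,t)=\log\mathbf Ee^F$, so that

$$D_{s,t}=\Lambda(s,t)+\Lambda(s,s)-2\Lambda(t,t).$$

Let $F'$ correspond to $(s',t')$, and let $\delta=|s-s'|+|t-t'|$. By (3.2), in every $\mathbb L_p$,

$$F'-F=2h(X_t)(Y_{t'}-Y_t)-h(X_s)(Y_{s'}-Y_s)+O(y\delta^{4/5})=O(y\delta^{2/5}).$$

The function $\epsilon\mapsto\log\mathbf Ee^{F+\epsilon(F'-F)}$ has derivative $\mathbf Q_{s,t}(F'-F)$ at zero. On $[0,1]$ its second derivative is non-negative and at most

$$e^{Cy}\,\mathbf E\big[(e^F+e^{F'})(F'-F)^2\big]\leq e^{Cy^2}\delta^{4/5}.$$

Applying this to the three terms of $D$ gives (3.4) with $Y$ in place of $I$. The difference $Y-I$ is Lipschitz with constant $e^{Cy^2}$, so it can be absorbed in the remainder. ∎

We denote by $K_n\geq1$ any constant for which the proposition holds on $[(t_{n-1}-1)^+,t_n+1]$.

### 3.3 Passage times

Define

$$\tau_n(a')=\inf\{t\geq t_{n-1}:D_{t_{n-1},t}\geq a'\},\qquad\omega_n(g)=\tau_n(a+g)-\tau_n(a-g).$$

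Put $\rho_{n,0}=t_n$ and $\rho_{n,i}=\tau_n(a-a2^{-i})$ for $i\geq1$, and let $u_n^{(i)}=u_{t_{n-1},\rho_{n,i}}$. The letter $G$ denotes a standard Gaussian variable.

**Lemma 3.3** *For almost every $Y$ there is $C_Y$ such that, for all $0<\epsilon<1/2$ and all $n,i\geq1$ with $t_n<\infty$,*

$$2^{\epsilon i/2}\min(|u_n|,|u_n^{(i)}|)\geq C_YK_n(ni)^4\quad\Longrightarrow\quad\omega_n(a2^{-i})\leq2\cdot2^{-(2-\epsilon)i}.$$

*In particular, on $\Omega_n$ we have $\omega_n(g)=O(g^{2-\epsilon})$ as $g\downarrow0$.*

**Proof:** The $\rho_{n,i}$ are stopping times. When $\rho_{n,i}<\infty$, the supremum below has the law of $2^{-l}|G|$, for either sign. By the Borel–Cantelli lemma, almost surely there is $c_Y>0$ such that, for all $n,l\geq1$ and $i\geq0$,

$$\sup_{r\leq4^{-l}}\pm\big(I_{\rho_{n,i}+r}-I_{\rho_{n,i}}\big)\geq c_Y\,2^{-l}\,\big(n(i+1)l\big)^{-2}.$$

Take $l=\lceil(1-\epsilon/2)i\rceil$. Over a period of length $4^{-l}$ the remainder in (3.4) is at most $K_n2^{-i}$. Under the stated condition, the criterion therefore gains $a2^{-i}$ within time $4^{-l}$, both after $\rho_{n,i}$ and after $\rho_{n,0}$. This proves the implication.

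The last assertion follows because $\rho_{n,i}\uparrow t_n$, so that $u_n^{(i)}\to u_n\neq0$. ∎

**Lemma 3.4** *For each real $x$, on $\Omega_n$, and with $G$ independent of $Y$,*

$$\mathcal T_N(x):=N\big(\tau_n(a+x/\sqrt N)-t_n\big)\longrightarrow\mathcal T(x):=\frac{x|x|}{4u_n^2G^2}\qquad\text{stably.}$$

**Proof:** It suffices to work on $\{t_n<T-1\}$, with test variables depending on $Y$ up to time $T$, for arbitrary $T$. The law of $Y$ on $[0,T]$ has density $Z_T$ with respect to Wiener measure. We may therefore assume that $Y$ is a Brownian motion.

Let $\rho_N=t_n\wedge\tau_n(a+x/\sqrt N)\wedge T$, which tends to $t_n$ on our event. Put $B_r^N=\sqrt N(Y_{\rho_N+r/N}-Y_{\rho_N})$. By (3.4), uniformly for bounded $r$,

$$\sqrt N\big(D_{t_{n-1},\rho_N+r/N}-D_{t_{n-1},\rho_N}\big)=2u_nB_r^N+o_P(1).$$

Delete from $Y$ its increments on $[\rho_N,\rho_N+N^{-1/2}]$. The resulting path is independent of $(B_r^N)_{r\leq\sqrt N}$ and converges locally uniformly to $Y$. Hence $B^N$ converges stably to a Brownian motion independent of $Y$.

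The passage time of this Brownian motion at the level $|x|/(2u_n)$ is an almost surely continuous functional. Its law is that of $x^2/(4u_n^2G^2)$. ∎

## 4 The adaptive particle model

### 4.1 Local sampling errors

Call a family of functions $(f_\vartheta)_{\vartheta\in[0,1]^m}$ *regular* if, for some constant $c$,

$$|f_\vartheta(x)|\leq e^{cy(y+|x|)},\qquad|f_\vartheta(x)-f_{\vartheta'}(x')|\leq e^{cy(y+|x|+|x'|)}\big(|\vartheta-\vartheta'|^{2/5}+|x-x'|\big).$$

Consider a finite product of factors $\overline W_{s,t}$ and $f_\vartheta(X_t)$. By Lemma 3.1, Hölder's inequality and the bound $|e^F-e^{F'}|\leq(e^F+e^{F'})|F-F'|$, such a product is bounded in every $\mathbb L_p$. It is also $2/5$-Hölder in its parameters and Lipschitz in the starting point, in $\mathbb L_p$, with constants of the form displayed above. Its expectation is Hölder in the starting time $r$ as well, by the Markov property at a later time $r'$.

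In particular, the functions

$$f^j_{r,s,t}(x)=\mathbf E_{r,x}\big(\overline W_{r,s}\overline W_{s,t}^{\,j}\big),\qquad0\leq r\leq s\leq t\leq T,$$

form a regular family for each $j\in\{0,1,2\}$. Here the simplex is indexed by a cube, by rescaling and sorting the coordinates.

**Lemma 4.1** *Let $(f_\vartheta)$ be regular and $j\in\{0,1,2\}$. Let $\pi$ be the empirical measure of $N$ independent paths with law $\mathbf P_{r,\mu}$, and let $V=\sqrt N(\pi-\mathbf P_{r,\mu})$. The field*

$$(t,\vartheta)\in[0,T]\times[0,1]^m\longmapsto V\big(\overline W^{\,j}_{r,t\vee r}\,f_\vartheta(X_{t\vee r})\big)$$

*has a supremum and a $1/5$-Hölder constant whose expectations are at most $e^{Cy^2}\mu(e^{Cy|\cdot|})$.*

**Proof:** The Marcinkiewicz–Zygmund inequality gives $\|V(\phi)\|_p\leq C_p\|\phi\|_{\mathbb L_p(\mathbf P_{r,\mu})}$ for $p\geq2$. So the field is bounded and $2/5$-Hölder in $\mathbb L_p$, with the stated constant. Apply Kolmogorov's continuity theorem with $p>5(m+1)$. ∎

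Set $z_0=1$ and $z_n=z_{n-1}\,\pi_n(\overline W_{t_{n-1}^N,t_n^N})$. The next lemma is a form of unbiasedness at random times. Unbiasedness is also used to control first moments on non-compact spaces in [15].

**Lemma 4.2** *For non-negative measurable functions $\psi_t(x)$,*

$$\mathbb E_Y\big[z_n\,\mu_n(\psi_{t_n^N})\,1_{t_n^N<\infty}\big]\leq\mathbf E\sup_{t\geq0}\overline W_{0,t}\,\psi_t(X_t).$$

**Proof:** Let $\Psi_r(x)=\mathbf E_{r,x}\sup_{t\geq r}\overline W_{r,t}\psi_t(X_t)\geq\psi_r(x)$, and $\Psi_\infty=0$. Given the first $n-1$ samples, $t_n^N$ is a stopping time for the $N$ diffusions of the $n$-th sample. By their strong Markov property, the conditional mean of $z_n\mu_n(\Psi_{t_n^N})$ equals that of

$$z_{n-1}\,\pi_n\Big(\sup_{t\geq t_n^N}\overline W_{t_{n-1}^N,t}\,\psi_t(X_t)\Big).$$

Extending the supremum to $t\geq t_{n-1}^N$ bounds this mean by $z_{n-1}\mu_{n-1}(\Psi_{t_{n-1}^N})$. Now iterate. ∎

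Let $V_k=\sqrt N(\pi_k-\mathbf P_{t_{k-1}^N,\mu_{k-1}})$. For $s=t_{n-1}^N\leq t$, the Markov property gives the telescoping formula

$$\begin{aligned}U_n^j(t)&:=\sqrt N\Big(z_{n-1}\pi_n\big(\overline W_{s,t}^{\,j}\big)-\eta_0(f^j_{0,s,t})\Big)\\&=\sum_{k<n}z_{k-1}V_k\Big(\overline W_{t_{k-1}^N,t_k^N}\,f^j_{t_k^N,s,t}(X_{t_k^N})\Big)+z_{n-1}V_n\big(\overline W_{s,t}^{\,j}\big).\end{aligned}\tag{4.1}$$

Here each field is first defined for deterministic parameters, as in Lemma 4.1, and then evaluated at the random times. Since $\eta_0(f^j_{0,s,t})$ equals $1$, $1$ and $e^{D_{s,t}}$ for $j=0,1,2$,

$$D_n^N(t)-D_{s,t}=\log\Big(1+\frac{e^{-D_{s,t}}U_n^2(t)}{\sqrt N}\Big)-2\log\Big(1+\frac{U_n^1(t)}{\sqrt N}\Big)+\log\Big(1+\frac{U_n^0(t)}{\sqrt N}\Big).\tag{4.2}$$

We denote by $e_n$ the value of (4.2) at $t=t_n^N$, and by $\mathcal E_n$ the supremum of its absolute value over $t_{n-1}^N\leq t\leq t_n+1$.

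### 4.2 A one step approximation lemma

**Lemma 4.3** *Suppose that $t_n<\infty$ and $\delta_{n-1}\leq1$. Put $g_n=\mathcal E_n+K_n(|\Delta_{n-1}|+\delta_{n-1}^{4/5})$. If $g_n<a$ and $\omega_n(g_n)\leq1$, then*

$$\delta_n\leq\omega_n(g_n),\qquad|2u_n\Delta_n-v_n\Delta_{n-1}+e_n|\leq K_n(\delta_{n-1}+\delta_n)^{4/5}.$$

**Proof:** Extend both criteria by zero before their initial times. Then

$$|D_n^N(t)-D_{t_{n-1},t}|\leq g_n\qquad\text{for }t\leq t_n+1.$$

After both initial times this follows from (3.4). Between them it follows from (3.4) at $(s,s)$, where $u_{s,s}=0$. Consequently $\tau_n(a-g_n)\leq t_n^N\leq\tau_n(a+g_n)$, which is the first claim.

By continuity, $D_{t_{n-1}^N,t_n^N}+e_n=a=D_{t_{n-1},t_n}$. The second claim is therefore (3.4). ∎

## 5 Fluctuations of the resampling times

**Proof of Theorem 2.1(i):** Fix $Y\in\Omega_n$ outside a null set, and take $T=t_n+2$. We prove the following by induction on $k\leq n$, under $\mathbb P_Y$.

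1. The fields $V_1,\dots,V_k$, indexed as in Lemma 4.1, converge jointly in law for the uniform norm. The limits $V_i^\infty$ are independent centered Gaussian fields, with covariances taken under $\mathbf P_{t_{i-1},\eta_{t_{i-1}}}$.
2. The variables $\sqrt N\mathcal E_k$ and $\sqrt N\Delta_k$ are tight, and $\delta_k=o_P(N^{-3/4})$.
3. We have $z_k\to1$ and $\mu_k\to\eta_{t_k}$ weakly, in probability.

There is nothing to prove at rank zero. Assume the claims at rank $k-1$. By Lemma 4.2 and (3.1), $\mu_{k-1}(e^{c|\cdot|})$ is tight for every $c$. Lemma 4.1 then gives tightness of $V_k$.

Given the earlier samples, $V_k$ is a normalized sum of independent, identically distributed terms. Their mixed moments are $\mu_{k-1}$-integrals of functions that are continuous in the starting time and point and have at most exponential growth. These integrals converge in probability to limits that depend only on $Y$. Lyapunov's central limit theorem, applied conditionally, proves claim 1.

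By (4.1) and (4.2), both $\mathcal E_k$ and $g_k$ are $O_P(N^{-1/2})$. Lemmas 3.3 and 4.3 give claim 2, together with

$$2u_k\Delta_k=v_k\Delta_{k-1}-e_k+o_P(N^{-1/2}).$$

Claim 3 follows from $z_k\mu_k(f)=z_{k-1}\pi_k(\overline W_{t_{k-1}^N,t_k^N}f(X_{t_k^N}))$, applied to bounded Lipschitz $f$. This completes the induction.

It follows that $\sqrt N(e_1,\dots,e_n)$ converges in law to the vector

$$\zeta_k=e^{-a}U_k^{2,\infty}-2U_k^{1,\infty}+U_k^{0,\infty},\tag{5.1}$$

where

$$U_k^{j,\infty}=\sum_{i<k}V_i^\infty\Big(\overline W_{t_{i-1},t_i}\,f^j_{t_i,t_{k-1},t_k}(X_{t_i})\Big)+V_k^\infty\big(\overline W^{\,j}_{t_{k-1},t_k}\big).$$

This proves (i). ∎

**Proof of Theorem 2.1(ii):** Put $\chi_N=2u_n\sqrt N\Delta_n$. By (3.4), the continuity of $v$ and the equicontinuity of the fields,

$$\sqrt N\big(D_{t_{n-1},t}-D_n^N(t)\big)=\sqrt N(v_n\Delta_{n-1}-e_n)+o_P(1)=\chi_N+o_P(1),$$

uniformly for $|t-t_n|\leq N^{-1/2}$. Fix $\epsilon>0$. With probability tending to one, this interval contains $t_n^N$ and, by Lemma 3.3, the times $\tau_n(a+(\chi_N\pm\epsilon)/\sqrt N)$. Hence, with probability tending to one,

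$$\mathcal T_N(\chi_N-\epsilon)\leq N(t_n^N-t_n)\leq\mathcal T_N(\chi_N+\epsilon).$$

The function $\mathcal T_N$ is non-decreasing and depends only on $Y$. Let $H\geq0$ be a bounded function of $Y$ vanishing off $\Omega_n$. Let $\varphi$ be bounded, continuous and non-decreasing, and put $x_i=(i+\frac12)\epsilon$. Then

$$\mathbb E\big[H\varphi(N(t_n^N-t_n))\big]\leq\sum_{i\in\mathbb Z}\mathbb E\big[H\,\mathbb P_Y(x_{i-1}<\chi_N\leq x_i)\,\varphi(\mathcal T_N(x_i+\epsilon))\big]+o(1).$$

By (i) and Scheffé's lemma, the conditional probabilities converge in $\ell^1$, almost surely, to those of $2u_n\xi_n$. By Lemma 3.4, the upper limit is at most $\mathbb E[H\varphi(\mathcal T(2u_n\xi_n+2\epsilon))]$, with $G$ independent of $(Y,\xi_n)$. The lower bound is symmetric.

Letting $\epsilon\downarrow0$ identifies the limit as $\operatorname{sign}(u_n\xi_n)\,\xi_n^2/G^2$. Given $Y$, this has the law of $s_n^2\,\mathcal C|\mathcal C|$. ∎

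## 6 The Kalman–Bucy model

### 6.1 Explicit formulae

Rescale $t\to Pt$, $X\to X/\sqrt P$ and $Y\to\sqrt P\,Y$. This leaves the weights and the multipliers unchanged. We may thus assume

$$P=1,\qquad\sigma^2=\kappa,\qquad\alpha=(\kappa-1)/2.$$

Then $\eta_t=\mathcal N(\widehat X_t,1)$, with $d\widehat X=-\alpha\widehat X\,dt+dI$. Define

$$q'=\kappa-(\kappa+1)q-q^2,\quad q_0=1,\qquad\theta_t=\exp\int_0^t\Big(\frac{\kappa+1}2-\frac\kappa{q_r}\Big)dr.$$

The function $q$ decreases strictly to a positive limit.

**Proposition 6.1** *Fix $s$, and let $x_t=\theta_t\int_0^t\theta_r^{-1}dI_{s+r}$. Then*

$$u_{s,s+t}=q_tx_t,\qquad v_{s,s+t}=2q_t\theta_tx_t+2\kappa\int_0^t\theta_rx_r\,dr,$$

$$D_{s,s+t}=q_tx_t^2+A_t,\qquad\text{with}\quad A_t=\int_0^t\Big(\frac{1-q_r}2+\kappa x_r^2\Big)dr.$$

**Proof:** The factor $W^2$ is the likelihood for observations with noise variance $1/2$. Hence $\mathbf Q_{s,s+t}$ is Gaussian, and the filtering and fixed-point smoothing equations [11] apply with the gain doubled after time $s$. These are identities between continuous functionals of $Y$, so they do not depend on its law.

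Let $R_t$ be the variance of $X_{s+t}$ under $\mathbf Q_{s,s+t}$, and $\Gamma_t$ its covariance with $X_s$. Then $R_0=\Gamma_0=1$ and

$$R'=\kappa-2\alpha R-2R^2,\qquad\Gamma'=-(\alpha+2R)\Gamma,$$

$$du=-(\alpha+2R)u\,dt+(2R-1)\,dI,\qquad dv=2\Gamma\,(dI-u\,dt).$$

Put $\bar x=\widehat X+u$. From $dW^2=W^2(2X\,dY+X^2dt)$ we obtain

$$d\log\mathbf E(W_{0,s}W_{s,s+t}^2)=2\bar x\,dY+(R-\bar x^2)\,dt.$$

Subtracting $2\,d\log Z=2\widehat X\,dY-\widehat X^2dt$ gives

$$dD=2u\,dI+(R-u^2)\,dt.\tag{6.1}$$

Substitution shows that $q=2R-1$, $\theta=\Gamma/q$, and $d(u/q)=dI+(\theta'/\theta)(u/q)\,dt$. Thus $u=qx$. Itô's formula now gives

$$d(2\Gamma x)=dv-2\kappa\theta x\,dt,\qquad d(qx^2)=2u\,dI+(q-u^2-\kappa x^2)\,dt.$$

These are the two remaining identities. ∎

Both sides of these formulae are continuous in $(s,t)$, so almost surely they hold for all $(s,t)$. By the strong Markov property of $I$, the triples $(t_n-t_{n-1},u_n,v_n)$ are independent and identically distributed. Taking $s=0$,

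$$J_1=\theta_{t_1}+\frac\kappa{u_1}\int_0^{t_1}\theta_tx_t\,dt.\tag{6.2}$$

The drift in (6.1) is at most one and $D\geq0$. Optional stopping therefore gives

$$\mathbb P(t_1\leq t)\leq t/a,\qquad\mathbb Et_1\geq a.\tag{6.3}$$

**Lemma 6.2** *Let $a\leq a_0$ and $\kappa\leq\kappa_0$. There are constants $L,C,c$, depending only on $(a_0,\kappa_0)$, such that*

$$t_1\leq L,\qquad\sup_{t\leq t_1}|x_t|\leq C\sqrt a,\qquad\mathbb P(t_1>t)\leq Ce^{-ct/a},$$

*and, for $0<\epsilon<1$,*

$$\mathbb P(|u_1|\leq\epsilon\sqrt a)\leq C\epsilon^c,\qquad\mathbb P(|v_1|<\kappa\epsilon)\leq C\epsilon^{1/12}/a.$$

The proof is in the appendix. The lemma shows that $\mathbb P(\Omega_n)=1$ and that $c|v_1|\leq|J_1|\leq C\sqrt a/|u_1|$. Consequently, for some $p>0$,

$$\mathbb E|J_1|^p<\infty,\qquad\mathbb E\log^2|J_1|\leq C(1+\log^2a+\log^2\kappa).\tag{6.4}$$

### 6.2 The sign of the exponent

**Proof of Theorem 2.3:**

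*Small $a$.* By Lemma 6.2, (6.4) and the Cauchy–Schwarz inequality, the event $\{t_1>a^{3/4}\}$ contributes $o(a)$ to $\lambda$. On its complement we have $A_{t_1}\leq Ca^{3/2}$, because $1-q_t\leq2t$. There $|u_1|\geq c\sqrt a$, and (6.2) gives $|J_1-1|\leq Ct_1$. So $a^{-1}\log|J_1|$, restricted to this complement, is uniformly integrable.

The process $a^{-1/2}x_{at}$ converges in law to a Brownian motion $B$, and $a^{-1}D_{0,at}$ converges jointly to $B_t^2$. Let $\tau$ be the exit time of $B$ from $(-1,1)$. Since $\theta'_0=(1-\kappa)/2$ and $1/B_\tau=B_\tau$,

$$\frac{\log|J_1|}a\longrightarrow\frac{1-\kappa}2\,\tau+\kappa B_\tau\int_0^\tau B_t\,dt\qquad\text{in law.}$$

Optional stopping gives $\mathbb E\tau=1$ and

$$\mathbb E\Big[B_\tau\int_0^\tau B_t\,dt\Big]=\mathbb E\int_0^\tau B_t^2\,dt=\frac{\mathbb EB_\tau^4}6=\frac16.$$

Hence $\lambda/a\to(1-\kappa)/2+\kappa/6=1/2-\kappa/3$.

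*Small $\kappa$.* Fix $a$. We have $|J_1-\theta_{t_1}|\leq C\kappa/|u_1|$ and $\log\theta_{t_1}\geq t_1/2-C\kappa$. On $\{|u_1|\geq\sqrt\kappa\}$ it follows that $\log|J_1|\geq t_1/2-C\sqrt\kappa$. The complement has probability $O(\kappa^c)$, and its contribution tends to zero by (6.4). The bound $\liminf\lambda\geq a/2$ now follows from (6.3).

*Large $\kappa$.* Fix $a$, and measure time in units of $1/\kappa$. The equation for $q$ shows that $1-2/\kappa\leq q\leq1$. Put

$$\tilde x_t=\sqrt\kappa\,x_{t/\kappa},\qquad w_t=\kappa(a-A_{t/\kappa}),\qquad\tilde\tau=\kappa t_1.$$

Then

$$d\tilde x=dB-\gamma_t\tilde x\,dt,\qquad0\leq-w'\leq\kappa^{-1}+\tilde x^2,$$

where $\gamma=1/q-1/2-1/(2\kappa)$ tends uniformly to $1/2$. In the new time $\theta=\exp(-\int\gamma)$, and $\tilde\tau$ is the first time at which $q\tilde x^2=w$. Moreover

$$\frac{\sqrt\kappa\,v_1}2=(q\theta\tilde x)_{\tilde\tau}+\int_0^{\tilde\tau}\theta\tilde x\,dt,\qquad\kappa u_1^2=(qw)_{\tilde\tau}.$$

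For large $\kappa$, the first expression is dominated by $\sup_te^{-t/3}|\tilde x_t|+\int_0^\infty e^{-t/3}|\tilde x_t|\,dt$, which is bounded in $\mathbb L_1$. By (6.3), $\tilde\tau\to\infty$ in probability. The expression thus converges in law to

$$\int_0^\infty e^{-t/2}\int_0^te^{-(t-r)/2}dB_r\,dt=\int_0^\infty e^{-r/2}dB_r,$$

which is standard Gaussian. Therefore

$$\limsup\mathbb E\log(\sqrt\kappa\,|v_1|/2)\leq\mathbb E\log|G|<-0.63.$$

For the denominator, consider

$$\Phi=\log w+\frac{\tilde x^4/3+\tilde x^2/\kappa}w$$

from the time at which $w$ reaches $1$ until $\tilde\tau$, on the event that $w$ reaches $1$ first. During this period $q\tilde x^2\leq w\leq1$. For large $\kappa$, the second term of $\Phi$ lies in $[0,1/2]$, and Itô's formula bounds the drift of $\Phi$ from below by

$$\frac{\tilde x^2}w\Big(1-\frac43\gamma\tilde x^2-\frac{2\gamma}\kappa\Big)\geq0.$$

So $\Phi$ is a local submartingale, bounded above, with a non-negative initial value. By Fatou's lemma, its terminal value has non-negative mean. If $w$ does not reach $1$ first, then $\log w_{\tilde\tau}\geq0$.

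It follows that $\mathbb E\log w_{\tilde\tau}\geq-1/2$, and so $\liminf\mathbb E\log(\sqrt\kappa\,|u_1|)\geq-1/4$. We conclude that $\limsup\lambda\leq-0.63+0.25<-1/3$. ∎

## 7 Long time analysis

### 7.1 Polynomial estimates

We remain in the Kalman–Bucy model, with $(a,\kappa)$ fixed. Take $L$ from Lemma 6.2 with $a_0=2a$. The window

$$\mathcal W_k=[r_k,r_k+L+2],\qquad r_k=(t_{k-1}-1)^+,$$

contains $[r_k,t_k+1]$. On this window, subtract $\phi_k(t)=e^{-\alpha(t-r_k)}\widehat X_{r_k}$ from the signal, and $\phi_k(t)\,dt$ from $dY_t$.

This changes $\log W$ by a term that does not depend on the signal path. So $\overline W$, $D$, $u$, $v$ and the increments of $I$ are unchanged. The shifted model is the original one, started from $\mathcal N(0,1)$. Its filter mean and the Hölder constant of its observation path are at most a constant times the Hölder constant of $I$ on $\mathcal W_k$.

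We have $t_n\leq nL$, and the Hölder constants of Brownian motion on unit intervals have Gaussian tails. By the Borel–Cantelli lemma, Sections 3 and 4 therefore apply to the shifted models on all the windows $k\leq n$, with $T=L+2$ and a common value $y_n$ satisfying

$$y_n^2\leq C\log n+C_Y.$$

Every quantity $e^{Cy_n^2}$ is thus at most $C_Yn^{C'}$, with a deterministic exponent.

The variable $u_n^{(i)}$ has the law of $u_1$ for a threshold in $[a/2,a]$. Lemma 6.2 and the Borel–Cantelli lemma give $1/|u_n^{(i)}|\leq C_Y(n(i+1))^C$. Hence, for $0<\epsilon<1/2$ and $0\leq g\leq a/2$,

$$K_n+\frac1{|u_n|}\leq C_Yn^C,\qquad\omega_n(g)\leq C_{Y,\epsilon}\,n^{C_\epsilon}g^{2-\epsilon}.\tag{7.1}$$

For the last bound, use Lemma 3.3 when $1/g$ exceeds a suitable multiple of a power of $n$, and use $\omega_n(g)\leq L$ otherwise.

**Proposition 7.1** *Let $\mathcal A_n=\{\delta_k\leq1\text{ for all }k<n\}$. There is a deterministic $C_0$ such that, for almost every $Y$ and all $n,N$,*

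$$\mathbb E_Y\big[1_{\mathcal A_n}(1\wedge\mathcal E_n)\big]\leq C_Y\,n^{C_0}/\sqrt N.$$

**Proof:** We first describe the functions appearing in (4.1). Since $f^0_{r,s,t}=f^2_{r,s,s}$ and $f^1_{r,s,t}=f^2_{r,t,t}$, it suffices to consider $j=2$, with $t-s\leq L+2$ and $t\leq t_n+1$. The function $e^{-D_{s,t}}f^2_{r,s,t}$ is the density, with respect to $\eta_r$, of the law of $X_r$ under $\mathbf Q_{s,t}$.

Put $\varrho=e^{-(\kappa+1)(s-r)/2}$. Under $\mathbf Q_{s,s}$, the smoothing equations give $\operatorname{Cov}(X_r,X_s)=\varrho$ and $\operatorname{Var}(X_r\mid X_s)=(1-\varrho^2)\kappa/(\kappa+1)$. Passing to $\mathbf Q_{s,t}$ does not change the law of $X_r$ given $X_s$. It shifts the mean of $X_s$ by $v_{s,t}$, and gives $X_s$ a variance $\varsigma\in[c,1]$ that depends only on $t-s$. Under $\mathbf Q_{s,t}$, the mean and variance of $X_r$ are therefore

$$\widehat X_r+\int_r^se^{-(\kappa+1)(r'-r)/2}dI_{r'}+\varrho\,v_{s,t},\qquad(1-\varrho^2)\frac\kappa{\kappa+1}+\varrho^2\varsigma.$$

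The mean is within $Cy_n$ of $\widehat X_r$, by integration by parts and Proposition 6.1. The variance lies in $[c,1]$. Thus, for $r\in\mathcal W_k$ and in the shifted coordinate $x$,

$$f^2_{r,s,t}(x)=c_0\exp(c_1x-c_2x^2),\qquad0<c_0\leq e^{Cy_n^2},\quad|c_1|\leq Cy_n,\quad0\leq c_2\leq C.$$

The exponentials form a regular family with $y=y_n$, whose constant does not depend on $k$ or $n$.

On $\mathcal A_n$, bound the $k$-th term of (4.1) by taking the supremum over this family and over the window. The event $\mathcal A_k\supset\mathcal A_n$ is determined by the first $k-1$ samples. By Lemma 4.1, the expectation of this bound is at most

$$e^{Cy_n^2}\,\mathbb E_Y\big[z_{k-1}\,\mu_{k-1}(\psi_{t_{k-1}^N})\big],\qquad\psi_t(x)=1_{\mathcal W_k}(t)\,e^{Cy_n|x-\phi_k(t)|}.$$

By Lemma 4.2 and (3.1), this is at most $e^{C'y_n^2}$. Finally, (4.2) gives $1\wedge\mathcal E_n\leq8\max_j\sup_t|U_n^j(t)|/\sqrt N$. Summing over $k\leq n$ completes the proof. ∎

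The next lemma shows that later sampling errors cannot cancel the first one.

**Lemma 7.2** *For almost every $Y$ there is $s_*>0$ such that $\operatorname{Var}(\xi_m/\Pi_m\mid Y)\geq s_*^2$ for all $m\geq1$. In particular $s_m>0$.*

**Proof:** We have $-\xi_m/\Pi_m=\sum_{k\leq m}\zeta_k/(2u_k\Pi_k)$. Write $\overline W=\overline W_{0,t_1}$. By (5.1), the contribution of $V_1^\infty$ to this sum is

$$\frac{e^{-a}}{v_1}\,V_1^\infty\big(\overline W^{\,2}+\overline W\,f(X_{t_1})\big),$$

for some function $f$ depending on $m$. The other fields are independent of $V_1^\infty$. We may therefore take

$$s_*^2=\frac{e^{-2a}}{v_1^2}\;\mathbf E\Big[\min_{c\in\mathbb R}\operatorname{Var}\big(\overline W^{\,2}+c\overline W\mid X_{t_1}\big)\Big].$$

This is positive if the conditional law of $\overline W$ has no atoms. Given $X_{t_1}$, regress the Gaussian path on $X_{t_1/2}$. This gives $X=X'+G\phi$, where $G$ is independent of $X'$ and $\phi$ is a non-zero, piecewise smooth function. Given $X'$, the variable $\log\overline W$ is a quadratic polynomial in $G$ with leading coefficient $-\frac12\int\phi^2\neq0$. So it has no atoms. ∎

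### 7.2 Proof of Theorem 2.2

The preliminary assertions follow from Section 6.1 and Lemma 7.2. By Proposition 7.1, the variables

$$M_N=\sqrt N\sum_{n\geq1}n^{-C_0-2}\,1_{\mathcal A_n}(1\wedge\mathcal E_n)$$

have bounded $\mathbb P_Y$-expectations.

*Upper bounds.* In case (i), put $\bar n=\lceil\beta\log N\rceil$ and $\nu_0=1/2-\lambda\beta$. In case (ii), put $\bar n=\lfloor N^c\rfloor$ and $\nu_0=1/2$. Set

$$\ell_n=N^{-1/2}e^{\lambda^+n},$$

so that $\ell_n\leq CN^{-\nu_0}$ for $n\leq\bar n$. Fix $0<\epsilon<\nu_0/200$ and let $Q=N^\epsilon$.

With probability tending to one, the following quantities are at most $Q$ for all $k\leq n\leq\bar n$:

$$n,\qquad K_n,\qquad K_n/|u_n|,\qquad C_{Y,\epsilon}n^{C_\epsilon},\qquad M_Nn^{C_0+2},\qquad e^{-\lambda^+(n-k)}|\Pi_n/\Pi_k|.$$

In case (i) this follows from (7.1) and the law of large numbers, $\log|\Pi_n|=\lambda n+o(n)$. In case (ii), (6.4) and $\lambda<0$ give $\mathbb E|J_1|^p\leq1$ for a small $p>0$. Markov's inequality and the Borel–Cantelli lemma then give $|\Pi_n/\Pi_k|\leq C_Yn^{3/p}$. It suffices to choose $c$ small in terms of $\epsilon$ and the deterministic exponents.

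On this event, and for large $N$, we claim that

$$|\Delta_n|\leq Q^5\ell_n,\qquad\delta_n\leq Q^{16}\ell_n^2\qquad\text{for all }n\leq\bar n.\tag{7.2}$$

Suppose this holds below rank $n$. Then $\mathcal A_n$ holds, $\mathcal E_n\leq QN^{-1/2}$, and $g_n\leq Q^7\ell_n$. By (7.1) and Lemma 4.3,

$$\delta_n\leq Q(Q^7\ell_n)^{2-\epsilon}\leq Q^{16}\ell_n^2.$$

The same lemma gives

$$\Delta_n=J_n\Delta_{n-1}-\frac{e_n}{2u_n}+\mathcal R_n,\qquad|\mathcal R_n|\leq Q(2Q^{16}\ell_n^2)^{4/5}\leq N^{-\nu_0/2}\ell_n.$$

Solving this recursion, we obtain

$$\frac{\Delta_n}{\Pi_n}=\sum_{k\leq n}\frac1{\Pi_k}\Big(-\frac{e_k}{2u_k}+\mathcal R_k\Big).\tag{7.3}$$

Hence $|\Delta_n|\leq2Q^4\ell_n\leq Q^5\ell_n$, which proves (7.2). Since $\epsilon$ is arbitrarily small, (ii) follows. In case (i) we obtain

$$\max_{n\leq\bar n}\delta_n\leq N^{2\lambda\beta-1+o_P(1)}.\tag{7.4}$$

*Lower bound in case (i).* Multiply (7.3), at $n=\bar n$, by $\sqrt N$, and fix $m$. The sum splits into three parts.

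- The terms $\mathcal R_k$ contribute at most $N^{-\nu_0/2}\sum_{k\leq\bar n}e^{\lambda k}/|\Pi_k|=N^{-\nu_0/2+o(1)}$.
- The terms $e_k$ with $k>m$ contribute at most $M_N\sum_{k>m}k^{C_0+2}/|u_k\Pi_k|$. The series converges because $\lambda>0$.
- The terms $e_k$ with $k\leq m$ converge in law to $\xi_m/\Pi_m$, by Section 5.

Let $N\to\infty$ and then $m\to\infty$. By Lemma 7.2, for every $x>0$,

$$\limsup_N\mathbb P_Y\big(\sqrt N\,|\Delta_{\bar n}/\Pi_{\bar n}|\leq x\big)\leq2x/s_*.$$

It follows that $|\Delta_{\bar n}|\geq N^{\lambda\beta-1/2-o_P(1)}$. When $\delta_{\bar n}\leq1$, the Hölder bounds for $I$ give

$$|\Delta_{\bar n}|\leq C_{Y,\epsilon}\sqrt{\log(\bar n+1)}\;\delta_{\bar n}^{1/2-\epsilon}$$

for every small $\epsilon>0$. Therefore $\delta_{\bar n}\geq N^{2\lambda\beta-1-o_P(1)}$. Together with (7.4), this proves the first limit in (i).

For the second limit, apply (7.4) with $\beta$ just below $(1-\nu)/(2\lambda)$, and the lower bound with $\beta$ just above it. ∎

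## Appendix

### Proof of Lemma 3.1

By (H), $dh(X_t)=h_1(X_t)\,dt+h_2(X_t)\,dB_t$, where $h_2$ is bounded and Lipschitz. The function $h_1$ has linear growth and local Lipschitz constant $C(1+|x|+|x'|)$. Gronwall's lemma and integration by parts give

$$\sup|X|\leq C\Big(1+|x|+\sup_t\Big|\int_r^t\Sigma\,dB\Big|\Big),\qquad\Big|\int_r^th\,dY\Big|\leq Cy(1+\sup|X|)+\Big|\int_r^tYh_2\,dB\Big|.$$

The two martingales have brackets bounded by $C$ and $Cy^2$, so their suprema have Gaussian tails. Since $\log W_{s,t}\leq2\sup_{t'}|\int_r^{t'}h\,dY|$, the first bound in (3.1) follows. Integrating it against $\eta_0$ bounds $Z_t$ from above. Jensen's inequality gives $Z_t\geq e^{-Cy}$.

The bounds on $X$ in (3.2) and (3.3) are the usual estimates for Lipschitz equations. For the weights, write

$$\log W_{s,t}-h(X_s)(Y_t-Y_s)=\int_s^t(Y_t-Y_{r'})\,(h_1\,dr'+h_2\,dB_{r'})-\frac12\int_s^th^2\,dr'.$$

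Use $|Y_t-Y_{r'}|\leq y(t-s)^{2/5}$ and the Burkholder–Davis–Gundy inequality. Applied to this identity, they give (3.2). Applied to the difference of the identities for $X$ and $X'$, they give (3.3). ∎

### Proof of Lemma 6.2

We have $D_{0,t}\geq\frac12\int_0^t(1-q)$, and $q$ is increasing in $\kappa$. This gives $t_1\leq L$. On bounded time intervals, $q$ and $\theta$ are bounded above and away from zero, uniformly in $\kappa\leq\kappa_0$. The bound on $x$ follows from $qx^2\leq a$.

For $r\leq L$ and bounded $t$, the variable $x_{r+t}$ is conditionally Gaussian given the past at time $r$, with variance at least $ct$. In each period of length $a$, therefore, $x$ leaves $[-C\sqrt a,C\sqrt a]$ with probability bounded below. This gives the exponential tail of $t_1/a$.

*Small values of $u_1$.* We use the scaling argument familiar from exit times through square root boundaries [1]. Let $\rho_j$ be the first time at which $A=a(1-4^{-j})$. Before $t_1$ we have $A'\leq C$. On $\{\rho_{j+1}<t_1\}$ it follows that $\rho_{j+1}\geq\rho_j+ca4^{-j}$, and that $qx^2\leq a4^{-j}$ at time $\rho_j+ca4^{-j}$.

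Given the past at $\rho_j$, the latter event has probability at most some $p<1$ that does not depend on $j$, $a$ or $\kappa$. Hence $\mathbb P(\rho_j<t_1)\leq p^j$. Since $u_1^2=q_{t_1}(a-A_{t_1})$, the bound follows.

*Small values of $v_1$.* The process $x/\theta$ is a Brownian motion run with a deterministic clock, whose rate is bounded above and away from zero on $[0,L]$. The time $t_1$ is a function of $|x|$. Given $|x|$, the excursions of $x$ have independent symmetric signs, and $v_1$ is a linear combination of these signs. The coefficient of an excursion completed before $t_1$ is at least $c\kappa$ times the area of the corresponding Brownian excursion.

Erdős's lemma [9] states that if $m$ coefficients of such a sum are at least $z$ in absolute value, then the sum lies in a given open interval of length $2z$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\leq m^{-1/2}$.

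By Itô's excursion theorem and scaling [13, Chapter XII], the number of excursions of area at least $C\epsilon$ before local time $\epsilon^{1/6}$ is Poisson, with mean $c\epsilon^{1/6}\epsilon^{-1/3}=c\epsilon^{-1/6}$. We discard three events:

- This number is less than half its mean. The probability is $O(\epsilon^{1/6})$.
- Local time $\epsilon^{1/6}$ is not reached by Brownian time $\epsilon^{1/6}$. The probability is $O(\epsilon^{1/12})$.
- We have $t_1\leq C\epsilon^{1/6}$. The probability is at most $C\epsilon^{1/6}/a$, by (6.3).

Outside these events, Erdős's lemma applies with $z=\kappa\epsilon$ and $m\geq c\epsilon^{-1/6}$. This proves the last bound. ∎
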